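# Every Approximation Ratio Occurs in Distribution-Free Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agnostic learner has approximation ratio $K$ if it finds a classifier with error at most $K\cdot\mathrm{opt}+\varepsilon$. We ask whether an efficient learner that achieves a constant ratio under every distribution can always be improved. This amounts to asking whether the parameter $\alpha$ of an $(\alpha,\beta)$-weak agnostic learner can be boosted. Casacuberta, Gopalan, Kanade and Reingold ruled this out for learners tied to one marginal, using a class that is not even PAC learnable once the marginal may vary.

We prove a hierarchy theorem for the distribution-free model. For every $K>1$ there is a class of polynomial-size circuits that is efficiently learnable with ratio $K$, but with no smaller ratio unless all polynomial-size circuits are PAC learnable. This assumption is necessary, and one-way functions imply it. More generally, we characterize the sets of true and false positive rates on which weak agnostic learning of a class can be hard.

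We also determine how much multiaccuracy an $(\alpha,\beta)$-weak learner provides. The best error was known to lie between $\alpha/2$ and $\alpha$. We show that it is $\alpha/2$ for distribution-free learners, where it can be achieved even for multicalibration, and $\alpha/(1+\alpha)$ for a fixed marginal.

## 1 Introduction

Agnostic learning [KSS94] asks for a classifier that competes with the best member of a class $\mathcal C$, with no assumption on the data. It is the primitive behind algorithms for multiaccuracy, multicalibration and omniprediction [HKRR18, GKR+22], and multiaccuracy is now known to be equivalent to it when the errors tend to zero [CGK+26]. Since few classes have efficient agnostic learners, it is common to settle for error $K\cdot\mathrm{opt}+\varepsilon$ with a constant $K$. This paper asks whether the relaxation makes learning easier, and whether the value of $K$ matters.

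Under a fixed marginal the relaxation does help. Gaussian halfspaces have a constant-ratio learner [ABL17], while ratio $1$ in time $\mathrm{poly}(1/\varepsilon)$ is cryptographically hard [DKR23]. In the distribution-free model this example disappears, since halfspaces appear to admit no constant ratio [Dan16]. To our knowledge, no class was known to have an optimal distribution-free ratio strictly between $1$ and $\infty$.

**Restricted weak agnostic learning.** An $(\alpha,\beta)$-weak agnostic learner finds correlation $\beta$ with the labels whenever some member of $\mathcal C$ has correlation $\alpha$. Boosting improves $\beta$ [KMV08, KK09, Fel10]. Casacuberta, Gopalan, Kanade and Reingold [CGKR25] studied the *restricted* case, in which $\alpha$ is bounded away from $0$, and asked whether $\alpha$ can be improved as well. For distribution-free learners this is our question about ratios, because Feldman [Fel10] boosts an $(\alpha,\beta)$-weak learner to ratio $1/(1-\alpha)$.

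For a fixed marginal, [CGKR25] give a negative answer. Their concepts compute a pseudorandom function on one part of the domain and an encoding of its key on the other. This does not indicate what happens for distribution-free learners. The same design separates membership queries from random examples in agnostic learning [Fel09], and malicious from nasty noise [BHMS25]. Both papers also show that their separation essentially vanishes in the distribution-free model.

We show that this separation persists, with a sharp threshold. The lower bounds below all hold if one-way functions exist.

- **Every ratio occurs** (Theorem 7.1). For each $K>1$, some class is efficiently learnable with ratio $K$ and with no smaller constant ratio. The lower bound applies to arbitrary improper learners.
- **The assumption is minimal** (Corollary 7.3). Either every class of polynomial-size circuits is efficiently learnable with ratio $1$, or the whole hierarchy exists.
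- **A classification** (Theorem 5.1). Describe a concept by its true and false positive rates. The set of rates at which weak learning is hard obeys one simple closure rule, and every closed set obeying the rule arises from some class.
- **Exact thresholds for multiaccuracy** (Theorems 6.2, 6.3 and 7.1). An $(\alpha,\beta)$-weak learner gives multiaccuracy error $\alpha/(1+\alpha)$ under a fixed marginal, and multicalibration error $\alpha/2$ if it is distribution-free. Both constants are optimal. This closes the gap between $\alpha/2$ and $\alpha$ that [CGKR25] left open.

**Earlier work and techniques.** Gavinsky [Gav03] bounded the accuracy that an agnostic booster can extract from a given weak learner. Kalai and Servedio [KS05] proved a black-box limitation for boosting under random noise. Such results leave open that the class has a better learner of some other kind.

Our concepts leak their own key, an idea that we take from [Blu94, Fel09, CGKR25]. The new ingredient is a hash function that either looks uniform on a given sample or reveals its key. It can be viewed as a two-source extractor with an efficient decoder. Its analysis borrows from Viola [Vio14] and Chattopadhyay and Zuckerman [CZ19] the idea of extracting from bits that have bounded independence apart from a few adversarial ones. It also uses the concatenated code of Guruswami and Sudan [GS00].

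## 2 Overview of our Results

> **Hierarchy theorem (informal).** Let $\alpha\in(0,1)$. Some class has an efficient distribution-free learner with ratio $1/(1-\alpha)$ and multicalibration error $\alpha/2$. A smaller ratio, or a smaller error even for multiaccuracy, would make all circuits PAC learnable.

### 2.1 Hiding the Hard Region

We would like each concept to compute an arbitrary circuit $f_k$, with description $k$, on an $\alpha$ fraction of the domain. If this region is public, the marginal can be placed inside it, and the class cannot be learned even without noise. So we let the region depend on $k$, in such a way that *any marginal that favors the region reveals $k$*.

For this we construct hash functions $H_k:\{0,1\}^n\to[0,1]$ and a decoder. Given any distribution with no large atoms, the decoder lists every $k$ for which $H_k$ is noticeably non-uniform. We call such a family a *lock*. Ignoring small slack terms, our concepts are
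$$c(z)=\begin{cases}1& H_k(z)\le v,\\ f_k(z)& v<H_k(z)\le u,\\ 0& u<H_k(z).\end{cases}$$

The learner memorizes frequent points. It then runs the decoder on the remaining positive examples, and separately on the remaining negative ones. If it finds $k$, it knows $c$. Otherwise the mean of $c$ lies in $[v,u]$ on both sides, so $c$ separates them with advantage at most $u-v$.

For hardness, label *every* point by $f_k$ and choose the lock independently of the data. Then $H_k$ looks uniform and $c$ has advantage $u-v$. Any nontrivial hypothesis predicts the arbitrary circuit $f_k$.

### 2.2 Building a Lock

We encode $k$ by a list-decodable code. Each input $z$ probes $t$ positions of the codeword, and $H_k(z)$ is the Gaussian quantile of the normalized sum of the probed signs. If this sum is not close to Gaussian, the product of some $d=O(1)$ probes is biased. If those probes are also spread out over the codeword, the bias lets us list-decode $k$.

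The difficulty is that an adversarial distribution can concentrate some probes on a few positions, and can choose different probes for different inputs. We show that for almost every input, deleting $O(dn)$ probes removes all such concentration. With $t=n^3$, the deletions do not affect the distribution of the sum.

### 2.3 The Two Multiaccuracy Thresholds

Calibration explains both constants. On a level set of a calibrated predictor, the multiaccuracy error of a concept equals its advantage times twice the variance of the label. The latter factor is at most $1/2$, which gives $\alpha/2$.

A fixed-marginal learner cannot be run on a reweighted level set. There we use weighted multiaccuracy [CGKR25], and then move confident predictions *toward* $0$ and $1$. Optimizing this step gives $\alpha/(1+\alpha)$.

## 3 Notation & Preliminaries

A *circuit class* is a sequence $\mathcal C=(\mathcal C_N)$, where $\mathcal C_N$ consists of functions $\{0,1\}^N\to\{0,1\}$ with circuits of size $\mathrm{poly}(N)$. An *efficient* learner is randomized and always runs in time polynomial in $N$ and in the inverses of its accuracy parameters. It succeeds with probability $0.99$ and may output any circuit. It must work for every distribution, unless we fix a marginal.

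For Boolean $h$ write $\tilde h=2h-1$. Given a distribution on pairs $(\mathbf x,\mathbf y)$ with $\mathbf y\in\{0,1\}$, and a function $g$ with range $[-1,1]$, let
$$\mathrm{cor}(\mathbf y,g)=\mathbf E[(2\mathbf y-1)g(\mathbf x)],\qquad \mathrm{err}(h)=\Pr[h(\mathbf x)\ne\mathbf y],\qquad \mathrm{opt}=\min_{c\in\mathcal C_N}\mathrm{err}(c).$$
Thresholding $g$ at a uniform point of $[-1,1]$ makes it $\pm1$-valued and preserves its expected correlation. If a procedure obtains inverse-polynomial correlation in expectation, or with inverse-polynomial probability, we can repeat it and test the outputs on fresh examples. This gives inverse-polynomial correlation with high probability, and we call it *validation*.

### 3.1 Learning and Fairness Notions

**Definition 3.1.** An *$(\alpha,\beta)$-weak agnostic learner* returns $g$ with $\mathrm{cor}(\mathbf y,g)\ge\beta$ whenever some $c\in\mathcal C_N$ has $\mathrm{cor}(\mathbf y,\tilde c)\ge\alpha$. A learner has *ratio* $K$ if, given $\varepsilon>0$, it returns $h$ with $\mathrm{err}(h)\le K\cdot\mathrm{opt}+\varepsilon$.

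**Definition 3.2** ([HKRR18, GKR23]). A predictor $p$ with range $[0,1]$ is *$\tau$-multiaccurate* if $|\mathbf E[\tilde c(\mathbf x)(\mathbf y-p(\mathbf x))]|\le\tau$ for all $c\in\mathcal C_N$. It is *$\tau$-swap multicalibrated* if
$$\mathbf E\Big[\max_{c\in\mathcal C_N}\big|\mathbf E[\tilde c(\mathbf x)(\mathbf y-p(\mathbf x))\mid p(\mathbf x)]\big|\Big]\le\tau .$$

When the class contains the constants, the second condition implies multicalibration, calibrated multiaccuracy and multiaccuracy, all with error $\tau$.

### 3.2 Hard Regions

A *pair* $(\mathcal D_1,\mathcal D_0)$ consists of distributions of positive and of negative examples, each of which the learner can sample. The *rates* of a Boolean $h$ are $(\mathbf E_{\mathcal D_1}h,\ \mathbf E_{\mathcal D_0}h)$, and its *advantage* is $\mathrm{adv}(h)=\mathbf E_{\mathcal D_1}h-\mathbf E_{\mathcal D_0}h$. The *balanced distribution* of the pair draws a uniform bit $\mathbf y$ and then $\mathbf x\sim\mathcal D_{\mathbf y}$. Under it, $\mathrm{cor}(\mathbf y,\tilde h)=\mathrm{adv}(h)$. Distances in $[0,1]^2$ are in the $\ell_\infty$ norm.

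**Definition 3.3.** A point $(u,v)\in[0,1]^2$ with $u\ne v$ is *easy* for $\mathcal C$ if the following holds for some constant $\xi>0$. An efficient learner finds advantage $1/\mathrm{poly}(N)$ on every pair for which some $c\in\mathcal C_N$ has rates within $\xi$ of $(u,v)$. The set of all other points, including the diagonal, is the *hard region* $\mathrm{Hard}(\mathcal C)$.

**Definition 3.4.** Let $Q(u,v)$ be the convex hull of $(0,0)$, $(1,1)$, $(u,v)$ and $(v,u)$. A nonempty closed set $R\subseteq[0,1]^2$ is *admissible* if $Q(u,v)\subseteq R$ for all $(u,v)\in R$.

For $u\ge v$, the set $Q(u,v)$ contains the diagonal and the square $[v,u]^2$.

### 3.3 Standard Tools

**Fact 3.5** ([GS99]). Given $P$ points of $\mathbb F_q^2$, one can list all polynomials of degree at most $n$ that pass through more than $\sqrt{nP}$ of them, in deterministic time $\mathrm{poly}(n,q)$.

Let $\Phi$ be the standard Gaussian distribution function.

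**Fact 3.6.** For every $\eta>0$ there is an integer $d$ with the following property. If each of the first $d$ moments of a random variable is within $1/d$ of the corresponding standard Gaussian moment, then its distribution function is everywhere within $\eta$ of $\Phi$.

Indeed, a sequence of counterexamples with $d\to\infty$ would converge to the Gaussian by the method of moments [Bil95, Theorem 30.2]. The distribution functions would converge uniformly, because $\Phi$ is continuous.

We say that *circuits are PAC learnable* if circuits of size $s$ can be learned to error $\varepsilon$ from noiseless examples, under every distribution, in time $\mathrm{poly}(s,1/\varepsilon)$. This is false if one-way functions exist [GGM86, HILL99].

Fix a polynomial-time evaluator $f_k(z)\in\{0,1\}$ for $k,z\in\{0,1\}^n$. We choose it so that for each even $n\ge\mathrm{poly}(s)$, every circuit of size $s$ equals some $f_k$ that reads only the first $n/2$ bits of $z$. A distribution is *$m$-spread* if no point has probability above $1/m$.

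**Lemma 3.7.** Suppose that for all large $n$, all $k$, and every $2^{n/2}$-spread distribution of $\mathbf z$, a polynomial-time algorithm given examples $(\mathbf z,f_k(\mathbf z))$ finds correlation $1/\mathrm{poly}(n)$ with probability at least $1/2$. Then circuits are PAC learnable.

*Proof.* Given examples from an arbitrary distribution, fill the last $n/2$ bits at random and run the algorithm. Then fix those bits in the hypothesis by validation. This is a distribution-free weak PAC learner, and weak PAC learning implies PAC learning [Sch90]. ∎

## 4 Hash Functions That Are Uniform or Reveal Their Key

### 4.1 The Code

Let $q$ be a power of two, and identify $\mathbb F_q$ with $\mathbb F_2^{\log q}$ when taking inner products. For $k\in\{0,1\}^n$, let $P_k\in\mathbb F_q[Y]$ have the bits of $k$ as its coefficients. On the set of positions $I=\mathbb F_q\times\mathbb F_q\times\mathbb F_2$, define
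$$w_k(a,e,s)=(-1)^{\langle P_k(a),e\rangle+s}.$$
Each $w_k$ has mean zero. We use the following soft-decoding property, in the spirit of [GS00].

**Lemma 4.1.** Let $\gamma\in(0,1]$ and $q>16n/\gamma^4$. Given $\varphi:I\to[-1,1]$, one can list in polynomial time all $k$ with $|\mathbf E_{i\in I}[\varphi(i)w_k(i)]|\ge\gamma$.

*Proof.* Let $\hat\varphi(a,b)=\mathbf E_{e,s}[\varphi(a,e,s)(-1)^{\langle b,e\rangle+s}]$. By Parseval's identity, $\sum_b\hat\varphi(a,b)^2\le1$ for every $a$. So at most $4q/\gamma^2$ points $(a,b)$ have $|\hat\varphi(a,b)|\ge\gamma/2$.

The correlation of $\varphi$ with $w_k$ is $\mathbf E_a\hat\varphi(a,P_k(a))$. If its absolute value is at least $\gamma$, then $P_k$ passes through at least $\gamma q/2$ of these points. Since $\gamma q/2>\sqrt{4nq/\gamma^2}$, Fact 3.5 applies. ∎

### 4.2 Locks and Their Decoder

Given integers $n\ge2$ and $d\ge1$, set
$$t=n^3,\qquad A=2t^d,\qquad \gamma=\frac1{nAt^d}.$$
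Let $q$ be the least power of two above $16n/\gamma^4$, and set
$$L=|I|=2q^2,\qquad M=(tL)^d,\qquad m=nM.$$
For fixed $d$, all these quantities and their inverses are polynomial in $n$.

**Definition 4.2.** An *$(n,d)$-lock* $\pi$ is a self-delimiting string that records $n$, $d$ and $m$ in unary, together with a polynomial $\sigma$ of degree at most $M$ over the field of size $L^t$. Embed $\{0,1\}^n$ in this field and identify the field with $I^t$, so that $\sigma(z)=(\sigma_1(z),\dots,\sigma_t(z))$. For $k,z\in\{0,1\}^n$, define
$$G_k(z)=\sum_{j=1}^t w_k(\sigma_j(z)),\qquad H_k(z)=\Phi\big(G_k(z)/\sqrt t\big).$$

A *random* lock has uniformly random coefficients. Its values $\sigma(z)$ are uniform in $I^t$ and $(M+1)$-wise independent.

Let $\mathcal J$ be the family of nonempty subsets of $[t]$ of size at most $d$, so that $|\mathcal J|\le t^d$. Write $\sigma_J(z)=(\sigma_j(z))_{j\in J}$. The decoder $\mathrm{Dec}(\pi,\mu)$ takes an explicitly listed distribution $\mu$ on $\{0,1\}^n$ with rational weights, and proceeds as follows.

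1. For each $J\in\mathcal J$, let $B_J=\{i\in I^J:\Pr_{\mathbf z\sim\mu}[\sigma_J(\mathbf z)=i]>A/L^{|J|}\}$.
2. Call $J$ *crowded at $z$* if $\sigma_J(z)\in B_J$. For each $z$ in the support of $\mu$, greedily choose a maximal family of pairwise disjoint sets that are crowded at $z$. Let $\mathrm{Bad}(z)$ be their union.
3. For each $J\in\mathcal J$ and $i\in I^J$, let
$$\varphi_J(i)=\frac{L^{|J|}}{A}\Pr_{\mathbf z\sim\mu}\big[\sigma_J(\mathbf z)=i\ \text{ and }\ J\cap\mathrm{Bad}(\mathbf z)=\emptyset\big].$$
4. For each $J$, and each way of fixing all coordinates of $\varphi_J$ except the first, apply Lemma 4.1 to the resulting function on $I$. Output the union of the lists.

By maximality, every set that is crowded at $z$ meets $\mathrm{Bad}(z)$. Hence $\varphi_J$ vanishes on $B_J$, and it takes values in $[0,1]$ elsewhere, as step 4 requires. There are at most $M$ calls to Lemma 4.1. The running time is therefore a fixed polynomial in the lengths of $\pi$ and $\mu$, with an exponent that does not depend on $d$.

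**Definition 4.3.** A lock is *$\eta$-sound* if, for every such $\mu$ that is $m$-spread and every $k\notin\mathrm{Dec}(\pi,\mu)$,
$$\Big|\Pr_{\mathbf z\sim\mu}[H_k(\mathbf z)\le\theta]-\theta\Big|\le\eta\qquad\text{for all }\theta\in[0,1].$$

Here $\mu$ may depend arbitrarily on both $\pi$ and $k$.

### 4.3 Random Locks Are Sound

**Theorem 4.4.** For every $\eta>0$ there is a $d$ such that, for all large $n$, a random $(n,d)$-lock is $\eta$-sound with probability at least $1-2^{-n}$.

We first show that few inputs have many crowded sets.

**Lemma 4.5.** With probability at least $1-2^{-n}$, a random lock has the following property. For every choice of sets $B_J\subseteq I^J$, $J\in\mathcal J$, each of density at most $1/A$, at most $M$ inputs $z$ have $n+2$ pairwise disjoint sets $J$ with $\sigma_J(z)\in B_J$.

*Proof.* Fix the sets $B_J$ and an input $z$. For disjoint sets $J$, the events $\sigma_J(z)\in B_J$ are independent. So $z$ has $n+2$ such sets with probability at most $(t^d/A)^{n+2}=2^{-(n+2)}$.

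There are at most $2^{M}$ choices of $(B_J)$, and at most $2^{n(M+1)}$ sets of $M+1$ inputs. By $(M+1)$-wise independence, the property fails with probability at most
$$2^M\cdot2^{n(M+1)}\cdot2^{-(n+2)(M+1)}\le2^{-M}\le 2^{-n}.\qquad∎$$

*Proof of Theorem 4.4.* Take $d$ from Fact 3.6 for accuracy $\eta/2$, and suppose that $\pi$ has the property in Lemma 4.5. Fix an $m$-spread $\mu$ and a key $k\notin\mathrm{Dec}(\pi,\mu)$.

Draw $\mathbf z\sim\mu$. Let $\mathbf b_j=w_k(\sigma_j(\mathbf z))$ for $j\notin\mathrm{Bad}(\mathbf z)$, and let the other $\mathbf b_j$ be fresh uniform signs. A product that involves a fresh sign has conditional mean zero. Hence for $J\in\mathcal J$,
$$\mathbf E\prod_{j\in J}\mathbf b_j=A\cdot\mathbf E_{i\in I^J}\Big[\varphi_J(i)\prod_{j\in J}w_k(i_j)\Big].$$
Fix all coordinates of $i$ except the first. Since $k$ was not listed, the average over the first coordinate has absolute value below $\gamma$. Thus $|\mathbf E\prod_{j\in J}\mathbf b_j|\le A\gamma$.

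Let $\mathbf S=t^{-1/2}\sum_j\mathbf b_j$, and expand $\mathbf S^e$ for an integer $e\le d$. Each of the $t^e$ monomials reduces either to $1$ or to a product over some $J\in\mathcal J$. So $\mathbf E[\mathbf S^e]$ differs from its value for independent uniform signs by at most $t^{e/2}A\gamma\le1/n$. That value tends to the Gaussian moment as $t\to\infty$. By Fact 3.6, for large $n$ the distribution function of $\mathbf S$ is within $\eta/2$ of $\Phi$.

It remains to compare $\mathbf S$ with $G_k(\mathbf z)/\sqrt t$. The decoder's sets $B_J$ have density at most $1/A$, by Markov's inequality. So $|\mathrm{Bad}(z)|\le d(n+2)$ except on at most $M$ inputs, whose total mass is at most $M/m=1/n$. Outside these inputs,
$$\big|\mathbf S-G_k(\mathbf z)/\sqrt t\big|\le 2d(n+2)/n^{3/2}.$$
Since $\Phi$ is $1$-Lipschitz, the distribution function of $G_k(\mathbf z)/\sqrt t$ is within $\eta/2+2d(n+2)/n^{3/2}+1/n$ of $\Phi$. This is at most $\eta$ for large $n$. ∎

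We also need that a distribution chosen *before* the lock sees a uniform hash.

**Lemma 4.6.** Fix $d$, a key $k$, a number $\theta\in[0,1]$ and an $n$-spread distribution $\mu$. For a random $(n,d)$-lock, with probability $1-o(1)$ we have $\Pr_{\mathbf z\sim\mu}[H_k(\mathbf z)\le\theta]=\theta+o(1)$. The $o(1)$ terms are uniform in $k$ and $\mu$.

*Proof.* Each $G_k(z)$ is a sum of $t$ independent uniform signs. So the quantity has expectation $\theta+o(1)$, by the central limit theorem. By pairwise independence, its variance is at most $\sum_z\mu(z)^2\le1/n$. Apply Chebyshev's inequality. ∎

## 5 The Possible Hard Regions

**Theorem 5.1.** The hard region of every class is admissible. Conversely, for every admissible $R$ there is a circuit class $\mathcal C^R$ such that:

1. Given $\xi>0$, a learner running in time $\mathrm{poly}(N,1/\xi)$ finds advantage at least $\xi/9$ on every pair for which some $c\in\mathcal C^R_N$ has rates at distance at least $\xi$ from $R$.
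2. If some point of $R$ is easy for $\mathcal C^R$, then circuits are PAC learnable.

In particular, unless circuits are PAC learnable, the hard regions of circuit classes are exactly the admissible sets.

### 5.1 Hard Regions Are Admissible

The easy points form a relatively open subset of $[0,1]^2$, so the hard region is closed. Suppose that the point
$$\lambda_1(u,v)+\lambda_2(v,u)+\lambda_3(0,0)+\lambda_4(1,1)\in Q(u,v)$$
is easy. We must show that $(u,v)$ is easy. Note that $u\neq v$, and that by openness we may take the weights $\lambda_i$ to be dyadic.

Let $c$ have rates sufficiently close to $(u,v)$ on a pair $(\mathcal D_1,\mathcal D_0)$. Draw $x_0,x_1$ from $(\mathcal D_0+\mathcal D_1)/2$. With constant probability, $c(x_0)=0$ and $c(x_1)=1$. Writing $\delta_x$ for a point mass, form the pair
$$\mathcal D'_b=\lambda_1\mathcal D_b+\lambda_2\mathcal D_{1-b}+\lambda_3\delta_{x_0}+\lambda_4\delta_{x_1},\qquad b\in\{0,1\}.$$
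The rates of $c$ on this pair are close to the easy point, so we can find $h$ with inverse-polynomial advantage on it. That advantage is $\lambda_1-\lambda_2$ times the advantage of $h$ on the original pair. Hence $h$ or its complement works, and validation finishes the argument. ∎

### 5.2 The Class and Its Learner

Take any $(u,v)\in R$ with $u>v$, any $0<\eta<(u-v)/2$, and any $\eta$-sound $(n,d)$-lock $\pi$ with $|\pi|+n=N$. For $k\in\{0,1\}^n$ and $s\in\{0,1\}$, define
$$c^{s}(\pi,z)=\begin{cases}1& H_k(z)\le v+\eta,\\ f_k(z)\oplus s& v+\eta<H_k(z)\le u-\eta,\\ 0& u-\eta<H_k(z),\end{cases}\tag{1}$$
and let $c^s(x)=0$ if $x$ does not begin with $\pi$. The class $\mathcal C^R_N$ consists of all these functions and the two constants.

Each function (1) is determined by $\pi$, $k$, $s$ and two integer thresholds for $G_k$. So it has a description of length $O(N)$ and a circuit of size $\mathrm{poly}(N)$. For given $\pi$ and $k$, there are $O(t^2)$ choices of $s$ and the thresholds.

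Soundness enters through the following consequence. If $\mu$ is $m$-spread and $k\notin\mathrm{Dec}(\pi,\mu)$, then
$$v\le\Pr_\mu[H_k\le v+\eta]\le\mathbf E_{\mathbf z\sim\mu}[c^s(\pi,\mathbf z)]\le\Pr_\mu[H_k\le u-\eta]\le u.\tag{2}$$

*Proof of Theorem 5.1(1).* Let $\kappa=\xi/9$. Draw $\mathrm{poly}(N/\kappa)$ examples from each side, with empirical distributions $\hat{\mathcal D}_1$ and $\hat{\mathcal D}_0$. Let
$$F=\{x:\hat{\mathcal D}_1(x)+\hat{\mathcal D}_0(x)>\kappa/N\},$$
so that $|F|\le2N/\kappa$. For each lock $\pi$ such that some example has the form $(\pi,z)$, let $Y_\pi$ be the set of all strings $(\pi,z)$ outside $F$. The learner forms these candidates:

- the indicators of $\{x\in F:\hat{\mathcal D}_1(x)>\hat{\mathcal D}_0(x)\}$ and of the rest of $F$;
- the indicator of each $Y_\pi$;
- for each $\pi$, each $b$ with $\hat{\mathcal D}_b(Y_\pi)>0$, and each $k\in\mathrm{Dec}(\pi,\hat{\mathcal D}_b|_{Y_\pi})$, all $O(t^2)$ functions of the form (1) with lock $\pi$ and key $k$.

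It returns the candidate whose empirical advantage is largest in absolute value, complemented if that advantage is negative. It never needs to test whether a lock is sound.

Every possible candidate and every concept has a description of length $\mathrm{poly}(N/\kappa)$. By Hoeffding's inequality and a union bound, we may assume that all their empirical rates are within $\kappa$ of the true rates. It therefore suffices to show that some candidate has empirical advantage above $3\kappa$ in absolute value. Suppose that none does.

Let $c$ be a concept whose rates are at distance at least $\xi$ from $R$. Since $R$ contains the diagonal, $|\mathrm{adv}(c)|\ge2\xi$. So $c$ is neither a constant nor a candidate. Let $\pi,k,u,v$ be its parameters, and put $\lambda_b=\hat{\mathcal D}_b(Y_\pi)$.

If $\lambda_b\ge\kappa$, then $\hat{\mathcal D}_b|_{Y_\pi}$ is $N$-spread, and hence $m$-spread. The key $k$ was not listed, so by (2) the conditional mean $a_b$ of $c$ on $Y_\pi$ lies in $[v,u]$. If $\lambda_b<\kappa$, set $a_b=v$. In both cases,
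$$\Big|\mathbf E_{\hat{\mathcal D}_b}[c]-\sum_{x\in F}\hat{\mathcal D}_b(x)c(x)-\lambda_ba_b\Big|\le\kappa.$$
The first two kinds of candidates give
$$\Big|\sum_{x\in F}\big(\hat{\mathcal D}_1(x)-\hat{\mathcal D}_0(x)\big)c(x)\Big|\le3\kappa,\qquad|\lambda_1-\lambda_0|\le3\kappa.$$
So the empirical rates of $c$ are within $7\kappa$ of the point
$$\Big(\sum_{x\in F}\hat{\mathcal D}_1(x)c(x)\Big)(1,1)+\lambda_1(a_1,a_0).$$
This point is a convex combination of $(1,1)$, $(0,0)$ and a point of $[v,u]^2$, so it lies in $Q(u,v)\subseteq R$. The true rates of $c$ are then within $8\kappa<\xi$ of $R$, a contradiction. ∎

### 5.3 Hardness Inside the Region

*Proof of Theorem 5.1(2).* Let $(u,v)\in R$ be easy, with radius $\xi$. By exchanging the two sides, we may assume $u>v$. Fix $\eta<\min\{\xi,u-v\}/2$, and take $d$ from Theorem 4.4. We construct the algorithm required by Lemma 3.7.

Let $\rho=\Pr[f_k(\mathbf z)=1]$. If $\rho\notin[1/3,2/3]$, a constant hypothesis suffices. Otherwise draw a random $(n,d)$-lock $\pi$, and let $\mathcal D_b$ be the law of $(\pi,\mathbf z)$ conditioned on $f_k(\mathbf z)=b$. We can sample this pair, and $N=\mathrm{poly}(n)$.

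With probability $1-o(1)$ the lock is $\eta$-sound, so the concept $c^0$ in (1) belongs to $\mathcal C_N^R$. On $\mathcal D_1$ it equals $1$ exactly when $H_k\le u-\eta$. On $\mathcal D_0$ it equals $1$ exactly when $H_k\le v+\eta$. The two conditional laws of $\mathbf z$ are $(2^{n/2}/3)$-spread and do not depend on $\pi$. By Lemma 4.6, with probability $1-o(1)$ the rates of $c^0$ are $(u-\eta,v+\eta)+o(1)$, which is within $\xi$ of $(u,v)$.

The assumed learner therefore returns $h$ with $\mathrm{adv}(h)\ge1/\mathrm{poly}(n)$. Under the original distribution, the correlation of $\tilde h(\pi,\cdot)$ with the labels is
$$\rho\,\mathbf E_{\mathcal D_1}\tilde h-(1-\rho)\,\mathbf E_{\mathcal D_0}\tilde h\ \ge\ \mathrm{adv}(h)-|2\rho-1|.$$
The better constant has correlation $|2\rho-1|$. So one of these hypotheses has correlation at least $\mathrm{adv}(h)/2$, and we choose among them by validation. ∎

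The strip $R_\alpha=\{(u,v):|u-v|\le\alpha\}$ will give the hierarchy. Other regions give other behavior. For example, $Q(0.99,0.01)$ meets the boundary of the unit square only at $(0,0)$ and $(1,1)$. Its class is weakly learnable whenever a concept with constant advantage errs on only one side, but it is hard when a concept errs on $1\%$ of each side.

## 6 Multiaccuracy from a Restricted Weak Learner

Throughout this section, $\mathcal C$ is closed under complement. Both algorithms use the usual squared-loss descent [TTV09, HKRR18]. Fix a step size $\gamma\in(0,1]$, and keep all predictions on the grid of spacing $\Delta=1/\lceil2/\gamma^2\rceil$ in $[0,1]$.

**Lemma 6.1.** Suppose $|\varphi|\le1$ and $\mathbf E[\varphi(\mathbf x)(\mathbf y-p(\mathbf x))\mid\mathbf x\in S]\ge\gamma$. Replace $p$ on $S$ by $p+\gamma\varphi$, clipped to $[0,1]$ and rounded to the grid. Then $\mathbf E[(\mathbf y-p(\mathbf x))^2]$ decreases by at least $\Pr[S]\gamma^2/2$.

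*Proof.* The step lowers the conditional loss by at least $2\gamma^2-\gamma^2$. Clipping does not raise it, and rounding raises it by at most $\Delta\le\gamma^2/2$. ∎

To *try $\varphi$ on $S$* means to estimate this conditional expectation within $\gamma/2$, and to update if the estimate is at least $3\gamma/2$. If no update is made, the true value is below $2\gamma$. We repeat each call to a weak learner logarithmically many times and try all its outputs. We may thus assume that every call and every estimate succeeds.

### 6.1 Distribution-Free Learners

The second conclusion below recovers the ratio of [Fel10, Theorem 3.5]. Balancing the labels within each cell goes back to boosting by branching programs [MM02, KMV08].

**Theorem 6.2.** Suppose $\mathcal C$ has an efficient $(\alpha,\beta)$-weak agnostic learner for all distributions with balanced labels. For every distribution, one can find in time $\mathrm{poly}(N,1/\beta,1/\varepsilon)$ a predictor $p$ that is $(\alpha/2+\varepsilon)$-swap multicalibrated and satisfies
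$$(1-\alpha)\,\mathrm{err}(\mathbf 1[p\ge1/2])\le\mathrm{opt}+\varepsilon.$$

*Proof.* Let $\kappa=\varepsilon/6$ and $\gamma=\kappa\beta/2$. Start from $p=0$. In each round, estimate the masses of the level sets of $p$. Select all those of mass at least $\kappa\Delta$, and none of mass below $\kappa\Delta/2$. The unselected sets have total mass at most $2\kappa$.

On a selected set $S$, let $\bar y=\mathbf E[\mathbf y\mid S]$, and consider the pair formed by the positive and negative examples in $S$. Run the weak learner on its balanced distribution to obtain $g$. This uses rejection sampling, with a time limit that suffices when $\bar y(1-\bar y)\ge\kappa$; if the limit is reached, set $g=0$. Try $1$, $-1$ and $g$ on $S$, and begin a new round after any update. By Lemma 6.1, a round without updates occurs after polynomially many rounds.

Consider a selected set $S=\{p=\nu\}$ in this last round. The constants give $|\bar y-\nu|<2\gamma$. For every function $\varphi$,
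$$\mathbf E[\varphi\cdot(\mathbf y-\nu)\mid S]=2\bar y(1-\bar y)\,\mathrm{cor}_S(\varphi)+(\bar y-\nu)\,\mathbf E[\varphi\mid S],\tag{3}$$
where $\mathrm{cor}_S$ denotes correlation under the balanced distribution. If $\bar y(1-\bar y)\ge\kappa$, then (3) with $\varphi=g$ gives $\mathrm{cor}_S(g)<4\gamma/(2\kappa)=\beta$. By the guarantee of the weak learner, every concept then has $|\mathrm{adv}(c)|<\alpha$ on $S$.

Now apply (3) with $\varphi=\tilde c$. Whether or not $\bar y(1-\bar y)\ge\kappa$, its absolute value is at most $\alpha/2+2\kappa+2\gamma$. Adding the unselected sets, the swap multicalibration error is at most $\alpha/2+5\kappa$.

For the second claim, let $e=\min\{\bar y,1-\bar y\}$. The rule $\mathbf 1[p\ge1/2]$ has error at most $e+4\gamma$ on $S$. A concept with rates $(u,v)$ on $S$ has error
$$\bar y(1-u)+(1-\bar y)v\ge e\,\big(1-(u-v)\big).$$
This is at least $(1-\alpha)e$, unless $\bar y(1-\bar y)<\kappa$, in which case $e<2\kappa$. Averaging over the level sets proves the claim, with additive error $4\gamma+2\kappa+2\kappa\le\varepsilon$. ∎

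### 6.2 Learners for a Fixed Marginal

**Theorem 6.3.**

1. Suppose $\mathcal C$ has an efficient $(\alpha,\beta)$-weak agnostic learner for a fixed marginal. Under this marginal, one can find an $\big(\frac{\alpha}{1+\alpha}+\varepsilon\big)$-multiaccurate predictor in time $\mathrm{poly}(N,1/\beta,1/\varepsilon)$.
2. Suppose one-way functions exist, and let $\alpha\in(0,1)$ be rational. Some circuit class and marginal have an $(\alpha+\xi,\xi/2)$-weak agnostic learner running in time $\mathrm{poly}(N,1/\xi)$ for all $\xi>0$, but no efficient $\tau$-multiaccuracy learner for any constant $\tau<\frac\alpha{1+\alpha}$.

*Proof.* **Part 1.** Let $r=1/(1+\alpha)$, and define the weight
$$\omega(\nu)=\min\Big\{1,\ \frac{r^2}{\max\{\nu,1-\nu\}}\Big\}.$$
This is a scaled and truncated form of the weight $w_{\mathsf{Max}}$ of [CGKR25]. Write $\omega$ for $\omega(p(\mathbf x))$, and let $h=\mathbf 1[p\ge1/2]$.

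Since $\omega\cdot(\mathbf y-p)/r^2\in[-1,1]$, we can relabel each example by a random bit $\mathbf y'$ such that $2\mathbf y'-1$ has this mean. The marginal does not change. Let $g$ be the output of the weak learner on the relabeled examples. With $\gamma=\min\{r^2\beta,\varepsilon\}/2$, try $\omega g$ and $(1-\omega)(1-2h)$ on the whole domain. Restart after each update, until neither function causes one. At that point $\mathrm{cor}(\mathbf y',g)<\beta$, so for all concepts $c$,
$$\big|\mathbf E[\tilde c\,\omega\,(\mathbf y-p)]\big|<\alpha r^2,\qquad \mathbf E[(1-\omega)(1-2h)(\mathbf y-p)]<\varepsilon.\tag{4}$$

Output $p'=\omega p+(1-\omega)h$. Its residual is
$$\mathbf y-p'=\omega\,(\mathbf y-p)+(1-\omega)(\mathbf y-h).$$
The first term contributes at most $\alpha r^2$ to the multiaccuracy error. For the second term, use the identity $|\mathbf y-h|=\min\{p,1-p\}+(1-2h)(\mathbf y-p)$. With $a=\max\{p,1-p\}$, the product $(1-\omega)\min\{p,1-p\}$ is either zero or
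$$(1-r^2/a)(1-a)=1+r^2-a-r^2/a\le(1-r)^2.$$
By (4), $\mathbf E[(1-\omega)|\mathbf y-h|]\le(1-r)^2+\varepsilon$. The total error is at most
$$\alpha r^2+(1-r)^2+\varepsilon=\frac{\alpha}{1+\alpha}+\varepsilon.$$

**Part 2.** Let $\theta=\alpha/(1+\alpha)$, and choose an integer $B$ such that $B(1+\alpha)/2$ is an integer. The marginal is uniform on $\mathbb Z_B\times\{0,1\}^n$, which we view as $B$ blocks.

By [GGM86, HILL99], there is an efficiently computable Boolean family $g_k$ on this domain that is indistinguishable from a random function whose values are independently zero with probability $\theta_n$, for some $\theta_n\in[\theta-2/n,\theta-1/n]$. Call $k$ *regular* if the fraction of zeros of $g_k$ is at most $\theta$ in every block. A random key is regular with probability $1-o(1)$, since otherwise sampling would distinguish the family from random.

Let $T$ range over the unions of $B(1+\alpha)/2$ cyclically consecutive blocks. The class consists of the functions $c_{k,T}=g_k\cdot\mathbf 1_T$ for regular $k$, their complements, and the constants.

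The concept $c_{k,T}$ differs from $\mathbf 1_T$ on mass at most $\theta(1+\alpha)/2=\alpha/2$. So the correlations of their $\pm1$ versions with any labels differ by at most $\alpha$. Testing the $B$ indicators $\mathbf 1_T$, their complements and the constants gives the weak learner.

For the lower bound, label by $g_k$ for a random $k$. The average of $\tilde c_{k,T}$ over $T$ is $(1+\alpha)g_k-1$. If $k$ is regular and $p$ is $\tau$-multiaccurate, then
$$\tau\ge\mathbf E\big[((1+\alpha)g_k-1)(g_k-p)\big]=\alpha\,\mathbf E[g_k]-(1+\alpha)\,\mathbf E\big[(g_k-(1-\theta))\,p\big].$$
The first term on the right is at least $\alpha(1-\theta)=\theta$. Hence $\mathbf E[(g_k-(1-\theta))p]\ge(\theta-\tau)/2$, a positive constant. For the truly random function, the average of the same quantity over $n$ fresh points is $o(1)$ with high probability. An efficient learner would therefore distinguish the two. ∎

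## 7 The Hierarchy Theorem

**Theorem 7.1.** Let $\alpha\in(0,1)$ and $K=1/(1-\alpha)$. There is a circuit class $\mathcal C$, containing the constants and closed under complement, such that:

1. $\mathcal C$ has an efficient distribution-free learner with ratio $K$. For every $\varepsilon>0$, one can also efficiently find an $(\alpha/2+\varepsilon)$-swap multicalibrated predictor under every distribution.
2. Circuits are PAC learnable if $\mathcal C$ has any of the following efficient distribution-free learners:
   - (a) an $(\alpha',1/\mathrm{poly}(N))$-weak agnostic learner, for a constant $\alpha'<\alpha$;
   - (b) a learner that achieves error $K'\delta$ whenever $\mathrm{opt}\le\delta$, for constants $1\le K'<K$ and $0<\delta\le1/(2K)$;
   - (c) a $\tau$-multiaccuracy learner, for a constant $\tau<\alpha/2$.

A learner with ratio below $K$ satisfies (b). So the ratio $K$ is optimal, and it is optimal separately at every constant noise level $\delta\le1/(2K)$. A learner with ratio $K$ is an $(\alpha+\xi,\xi/2)$-weak agnostic learner for every $\xi>0$. Hence (c) shows that the constant $\alpha/2$ in Theorem 6.2 cannot be improved.

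*Proof.* The strip $R_\alpha=\{(u,v):|u-v|\le\alpha\}$ is closed, convex and symmetric, and it contains the diagonal. So it is admissible. Let $\mathcal C$ be the closure of $\mathcal C^{R_\alpha}$ under complement.

**Part 1.** If a concept has $|\mathrm{adv}(c)|\ge\alpha+2\xi$, then both it and its complement have rates at distance at least $\xi$ from $R_\alpha$. So Theorem 5.1(1) gives an $(\alpha+2\xi,\xi/9)$-weak agnostic learner for balanced distributions. Apply Theorem 6.2, taking $\xi$ and the accuracy parameter to be small constant multiples of $\varepsilon/K^2$.

**Parts 2(a) and 2(b).** By Theorem 5.1(2), it suffices to show that $(\alpha,0)$ is easy. Suppose a concept $c$ has rates within $\xi$ of this point. On the balanced distribution it has correlation at least $\alpha-2\xi$, and error at most $1/(2K)+\xi$. Taking $\xi=(\alpha-\alpha')/2$ proves (a).

For (b), choose a dyadic $\lambda$ with $2K'\delta<\lambda<2K\delta\le1$. Mix the balanced distribution, with weight $\lambda$, with a single fixed point labeled according to $c$. We try both labels for this point. For small $\xi$, the mixture has $\mathrm{opt}\le\lambda(1/(2K)+\xi)\le\delta$. The learner's output then has error at most $K'\delta/\lambda<1/2$ on the balanced distribution, so it has constant advantage.

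**Part 2(c).** Fix $\eta>0$ small enough that $\tau/(1/2-\eta)<\alpha-5\eta$, and take $d$ from Theorem 4.4. We again construct the algorithm required by Lemma 3.7. Draw a random $(n,d)$-lock $\pi$, which we may assume is $\eta$-sound. Run the multiaccuracy learner on the examples $((\pi,\mathbf z),f_k(\mathbf z))$ to obtain $p$.

Consider the concepts $c^0$ and $c^1$ in (1) with $(u,v)=(\alpha,0)$, and let $W=\{z:\eta<H_k(z)\le\alpha-\eta\}$. Then $(\tilde c^0-\tilde c^1)/2=(2\mathbf y-1)\mathbf 1_W$. Since $(2\mathbf y-1)(\mathbf y-p)=|\mathbf y-p|$, multiaccuracy gives
$$\mathbf E\big[|\mathbf y-p|\cdot\mathbf 1_W\big]\le\tau.$$

If $\mathbf E|\mathbf y-p|\le1/2-\eta$, then $2p-1$ has correlation at least $2\eta$ with the labels.

Otherwise, reweight the distribution of $\mathbf z$ by $|\mathbf y-p|$. We can sample the result by rejection, and it gives $W$ mass below $\alpha-5\eta$. Draw $m$ points from it. With probability $1-o(1)$ they are distinct, and less than an $\alpha-4\eta$ fraction of them lie in $W$. Their uniform distribution $\mu$ is then $m$-spread. If $k$ were missing from $\mathrm{Dec}(\pi,\mu)$, soundness would give $\mu(W)\ge\alpha-4\eta$. So the list contains $k$, and $f_k$ predicts the labels perfectly.

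The algorithm attempts both options, with a time limit, and chooses among the resulting hypotheses by validation. ∎

### 7.1 The Assumption Is Necessary

The next lemma combines two known arguments, and we include it for completeness. The first reduces noise by taking majorities over groups of examples, as in [Dan16]. The second is the hybrid argument of [Vad17, KL18].

**Lemma 7.2.** If circuits are PAC learnable, then every circuit class has an efficient learner with ratio $1$.

*Proof.* Close the class under complement. By Theorem 6.2, it suffices to give an $(\alpha,1/\mathrm{poly}(N/\alpha))$-weak agnostic learner that runs in time $\mathrm{poly}(N/\alpha)$ for every $\alpha>0$. Write the labels as $\pm1$, and suppose $\mathbf E[\mathbf y\tilde c(\mathbf x)]\ge\alpha$.

Form a new example from $\ell$ old ones and a uniform sign $\mathbf s$. Its input is $(\mathbf x_i,\mathbf s\mathbf y_i)_{i\le\ell}$, and its label is $\mathbf s$. The circuit $\mathrm{sign}\big(\sum_i\tilde c(\mathbf x_i)\,\mathbf s\mathbf y_i\big)$ computes the label except with probability $e^{-\alpha^2\ell/2}$. Take $\ell$ to be a large constant multiple of $N/\alpha^3$. Then, with high probability, a PAC learner with accuracy $1/4$ sees only examples that are consistent with this circuit. It returns a $\pm1$-valued hypothesis $g$ whose correlation with $\mathbf s$ is at least $1/3$.

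Define
$$T\big((x_i,y_i)_i\big)=\tfrac12\Big(g\big((x_i,y_i)_i\big)-g\big((x_i,-y_i)_i\big)\Big).$$
Its mean is at least $1/3$ on true examples, and is $0$ when the labels are independent uniform signs. Choose $j\in[\ell]$ uniformly. Fill the positions before $j$ with true examples, and those after $j$ with randomly labeled ones. Let $h(x)$ be half the difference between the values of $T$ with $(x,1)$ and with $(x,-1)$ in position $j$. The hybrids telescope, so the expected correlation of $h$ is at least $1/(3\ell)$. Validation completes the weak learner. ∎

**Corollary 7.3.** Exactly one of the following holds.

1. Every circuit class has an efficient distribution-free learner with ratio $1$.
2. Every $K>1$ is the least ratio that can be achieved efficiently for some circuit class, and every admissible set is the hard region of some circuit class.

*Proof.* The two statements are incompatible. If circuits are PAC learnable, Lemma 7.2 gives the first. Otherwise, Theorems 5.1 and 7.1 give the second. ∎

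## 8 Conclusion and Future Work

Unless all circuit classes are easy to learn, each constant approximation ratio defines a different model of efficient distribution-free learning. The same is true of each multiaccuracy error in $(0,1/2)$. Three questions remain.

First, our classes are built for the purpose. Is there a natural class whose optimal distribution-free ratio is finite and larger than $1$?

Second, our learners and reductions are uniform, and almost all locks are sound, but we do not know how to certify that a given lock is sound. An explicit sound lock would give an explicit two-source extractor for low entropy together with an efficient decoder.

Third, our reductions need a constant gap below the threshold, because the length of a lock is a polynomial whose degree grows as $\eta$ shrinks. It is open whether the hierarchy remains strict for inverse-polynomial gaps.
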